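\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\eb}{\bar{\varepsilon}}
\newcommand{\hs}{\hat{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\title{Sharp Time-Uniform Error Bounds for Multi-Agent Policy Optimization under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-agent actor-critic scheme of Zhaikhan, Khammassi, and Sayed, in which a hidden state that moves with probability at most $\ep$ per step is estimated by one round of adaptive social learning per iteration. The existing bound on its distance to the fully observed algorithm accumulates over time, needs summable learning rates, and does not vanish as $\ep\to0$. We prove a bound of order $\ep\log(1/\ep)$ that is uniform in time for small learning rates, and we show that this order is exact by computing the leading term of the critic bias. The critic rates need not be summable. For Boltzmann policies with unique best actions, neither need the actor rates, and the actors then converge almost surely to the optimal policy of the fully observed problem. In that case a delayed critic, built from the same observations, lowers the error to $O(\ep)$, and to $O(\ep^2\log^2(1/\ep))$ if rewards do not depend on the next state.
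\end{abstract}

\section{Introduction}
Agents that share an environment seldom see all of it. Each one collects measurements that may be too poor to identify the global state, although the network as a whole has enough information to do so. Social learning pools this information through exchanges between neighbors, and its output can stand in for the state in a multi-agent reinforcement learning (MARL) algorithm. It is then natural to ask how much the substitution costs.

Zhaikhan, Khammassi, and Sayed~\cite{ZKS} asked this question for a scheme called MARL+SL, which runs adaptive social learning alongside a simplified form of the multi-agent off-policy actor-critic (MAOPAC) algorithm of~\cite{Suttle}. Let $\ep$ be the drift parameter of the state and write
\begin{equation}
\eb\triangleq\ep\log(1/\ep).
\end{equation}
Their main result, \cite[Theorem 1]{ZKS}, bounds the expected distance between the partially and fully observed critics by a constant times
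\begin{equation}\label{eq:old}
\sum_{i\le n}\beta_iB_{\mu,i}.
\end{equation}
Here $\beta_i$ is the critic learning rate, and $B_{\mu,i}$ is a bound on the state estimation error, of order $\eb$ for large $i$. The sum diverges for constant or Robbins--Monro rates. The rates in~\cite{ZKS} are therefore required to add up to a multiple of $1/\eb$, and the resulting estimate does not vanish with $\ep$. The actor rates are required to be summable as well, so a Boltzmann actor stops short of every deterministic policy.

In this paper, we show that estimation errors do not accumulate. The critic forgets them at a rate set by its learning rate and by the speed of the state. A Boltzmann actor is also stable under these errors, even though its parameters diverge. What remains in the long run is a bias in the critic, caused by crediting rewards to an incorrect state shortly after each transition. We compute this bias and then remove it.

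Our contributions are the following: 1) we insert an exponential forgetting factor into \eqref{eq:old} and obtain $O(\eb)$ bounds for the critic and the actor of the unmodified algorithm, uniformly in time (Theorems~\ref{thm:critic} and~\ref{thm:actor}), 2) we prove that Boltzmann actors converge to the optimal policy at a fixed $\ep>0$ when best actions are unique (Theorem~\ref{thm:limit}), 3) we find the leading term of the critic bias and a matching lower bound for the time-uniform estimate (Theorem~\ref{thm:limit} and Proposition~\ref{prop:lower}), and 4) we construct a delayed critic whose error is $O(\eb^2)$ when rewards do not depend on the next state (Theorem~\ref{thm:delayed}).

Section~\ref{sec:art} reviews related work. Sections~\ref{sec:model} and~\ref{sec:alg} describe the model and the algorithm. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

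\section{State of the art}\label{sec:art}
\subsection{Belief sharing in reinforcement learning}
The work~\cite{Kayaalp} evaluates a fixed policy from shared beliefs. It uses the transition model and compares the network with a centralized learner that also has partial observations. The work~\cite{ZS} treats policy optimization, but runs an inner loop of social learning on a batch of observations from each state, with an accuracy requirement that depends on the time horizon. The closest work is~\cite{ZKS}, from which we take the model, the algorithm, and the idea of comparing with a fully observed run. We know of no sharper guarantee than \eqref{eq:old} for this scheme.

\subsection{Tracking slow Markov chains}
The optimal filter of a chain with rare transitions errs with probability of order $\eb$~\cite{KZ}. Adaptive social learning, together with its error exponent and transient analysis, is due to~\cite{ASL}, and~\cite{Khammassi} shows that it attains the same order. These results concern a state that evolves on its own. In MARL+SL the estimates drive the actions, so the state alone need not be a Markov chain. Lemma~\ref{lem:track}(a) carries the bound of~\cite{Khammassi} over to this closed loop.

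\subsection{Convergence of critics and actors}
Temporal-difference methods fed with a proxy for the state are known to solve an auxiliary Markov problem~\cite{SJJ,KY,Kara}. Theorem~\ref{thm:limit} quantifies this effect when every agent has its own proxy and the target policy is being learned. Global convergence of softmax policy gradient is known for exact gradients~\cite{Agarwal,Mei20}, for stochastic bandits~\cite{Mei23}, and for a fully observed off-policy actor-critic with decaying regularization~\cite{Zhang}. These results do not cover misidentified states.

We use several established tools: Poisson equations~\cite{BMP}, averaging over windows of fixed total step size~\cite{KC}, and blockwise contraction of random matrix products~\cite{Guo}. Our use of reciprocal policy weights is related to the reciprocal Lyapunov functions in~\cite{Walton}. Later observations serve as a proxy for the hidden state in~\cite{Uehara}, as they do in our delayed critic.

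\section{Multi-Agent Model}\label{sec:model}
There are $K$ agents, a state set $\mathcal S$ of size $S\ge2$, and an individual action set $\mathcal A$ of size $A$. The initial state $s_0$ is arbitrary. At time $n$, agent $k$ takes action $a_{k,n}$ and receives $r_{k,n}=r_k(s_n,a_{k,n},s_{n+1})$, where $|r_k|\le R_{\max}$. The joint action is $a_n$. We denote by $V^\dagger$ the optimal value function of the fully observed problem with joint actions, reward $\frac1K\sum_kr_{k,n}$, and discount factor $\gamma\in(0,1)$.

\begin{assumption}[\textbf{Network}]\label{as:net}
The combination matrix $C=[c_{\ell k}]$ is doubly stochastic. Its graph is strongly connected and has a self-loop.
\end{assumption}
By the Perron--Frobenius theorem, there are $M<\infty$ and $\varrho<1$ with
\begin{equation}\label{eq:mix}
\big|[C^j]_{\ell k}-1/K\big|\le M\varrho^j .
\end{equation}

\begin{assumption}[\textbf{Observations}]\label{as:obs}
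For $n\ge1$, given $s_n$, the observations $\xi_{k,n}\sim\mathcal L_k(\cdot|s_n)$ are independent of each other and of the past. The log-likelihood ratios are bounded by $L_{\max}$ in absolute value, and
\begin{equation}
D(x,y)\triangleq\frac1K\sum_{k}D_{\rm KL}\big(\mathcal L_k(\cdot|x)\,\|\,\mathcal L_k(\cdot|y)\big)>0\qquad\text{for all }x\ne y .
\end{equation}
\end{assumption}

\begin{assumption}[\textbf{Slow dynamics and exploration}]\label{as:slow}
For a fixed stochastic kernel $Q$, unknown to the agents, the transition model is
\begin{equation}\label{eq:P}
\mathcal P(s'|s,a)=(1-\ep)\ind{s'=s}+\ep\,Q(s'|s,a).
\end{equation}
The behavioral policies are fixed and satisfy $b_k(a|s)\ge b_{\min}>0$. The matrix $\bar Q(s'|s)\triangleq\sum_aQ(s'|s,a)\prod_kb_k(a_k|s)$ is irreducible, with stationary distribution $d$.
\end{assumption}
Equation \eqref{eq:P} is the drift model of~\cite{ZKS} with the dependence on actions written out. Irreducibility is not among the formal assumptions there. We need it so that every critic entry keeps being updated.

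We realize \eqref{eq:P} through i.i.d.\ Bernoulli$(\ep)$ variables $J_n$, independent of all other sources of randomness. If $J_n=0$, the state stays where it is. If $J_n=1$, which we call a \emph{tick}, then $s_{n+1}\sim Q(\cdot|s_n,a_n)$. The history $\F_n$ contains everything up to and including $s_n$ and the observations at time $n$, but not $a_n$ or $J_n$.

\emph{Conventions.} The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $e_x$ is a basis vector. Positive constants $M,c$, and those in $O(\cdot)$, may change from line to line. They depend on the fixed data of the model and the algorithm, but not on $\ep$, on time, or on the learning rates. All results hold for $0<\ep\le\ep_0$, where $\ep_0$ depends on the same data. We write $o_\ep(1)$ for a term with a deterministic bound that vanishes as $\ep\to0$, and $o_n(1)$ for a term that vanishes almost surely as $n\to\infty$ at fixed $\ep$.

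\section{MARL+Social learning}\label{sec:alg}
\subsection{State estimation using social learning}
Starting from uniform beliefs, the agents compute
\begin{align}
\psi_{k,n}(x)&\propto\mathcal L_k(\xi_{k,n}|x)\,\widetilde\mu_{k,n-1}(x)^{1-\sigma},\label{eq:asl1}\\
\widetilde\mu_{k,n}(x)&\propto\prod_\ell\psi_{\ell,n}(x)^{c_{\ell k}},\qquad \hs_{k,n}=\arg\max_x\widetilde\mu_{k,n}(x),\label{eq:asl2}
\end{align}
with a fixed rule for ties. We call $\hs_{k,n}$ the \emph{label} of agent $k$. Let $\Lambda_k^{xy}(u)\triangleq\log\E[(\mathcal L_k(\xi|y)/\mathcal L_k(\xi|x))^u]$, where $\xi\sim\mathcal L_k(\cdot|x)$. The error exponent of adaptive social learning~\cite{ASL} is
\begin{equation}
\Phi\triangleq\min_{x\ne y}\ \sup_{u>0}\Big\{-\int_0^\infty\sum_k\Lambda_k^{xy}(ue^{-t}/K)\,dt\Big\}.
\end{equation}
It is positive, since the expression in braces vanishes at $u=0$ and has derivative $D(x,y)$ there. Following~\cite{ZKS,Khammassi}, we fix $\nu\in(0,\Phi)$ and take
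\begin{equation}
\sigma=\nu/\log(1/\ep),\qquad\text{so that}\qquad \ep/\sigma=\eb/\nu .
\end{equation}

\subsection{MAOPAC with estimated states}
The target policy of agent $k$ is $\pi_{k,n}(a|x)=g(a|x;\theta_{k,n})$. The \emph{Boltzmann} policy is $g(a|x;\theta)\propto\exp\theta(x,a)$. Given $\F_n$, the agents draw $a_{k,n}\sim b_k(\cdot|\hs_{k,n})$ independently. From $\omega_{k,0}=0$ and $\theta_{k,0}=0$, Algorithm~1 of~\cite{ZKS} performs the updates
\begin{align}
\rho_{k,n}&=\frac{\pi_{k,n}(a_{k,n}|\hs_{k,n})}{b_k(a_{k,n}|\hs_{k,n})},\qquad\rho_n=\prod_k\rho_{k,n},\label{eq:rho}\\
\delta_{k,n}&=r_{k,n}+\gamma\,\omega_{k,n}(\hs_{k,n+1})-\omega_{k,n}(\hs_{k,n}),\\
\widetilde\omega_{k,n}&=\omega_{k,n}+\beta_n\rho_n\delta_{k,n}e_{\hs_{k,n}},\qquad\omega_{k,n+1}=\sum_\ell c_{\ell k}\widetilde\omega_{\ell,n},\label{eq:critic}\\
\theta_{k,n+1}&=\theta_{k,n}+\alpha_n\rho_n\delta_{k,n}\nabla_\theta\log g(a_{k,n}|\hs_{k,n};\theta_{k,n}).\label{eq:actor}
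\end{align}
As in~\cite{ZKS,Suttle}, the joint ratio $\rho_n$ is taken to be computed exactly by consensus. Note that $0\le\rho_n\le b_{\min}^{-K}$ and $\E[\rho_n|\F_n]=1$. We write
\begin{equation}
I_n\triangleq\ind{\hs_{k,n}\ne s_n\text{ for some }k}.
\end{equation}

A star marks the fully observed run. It has its own state $s_n^\star$, with $s_0^\star=s_0$, and uses $s_n^\star$ in place of every label, both to act and to learn. We couple the runs as follows. If $s_n^\star=s_n$ and $I_n=0$, the starred run copies $a_n$ and $s_{n+1}$. Otherwise it draws its action and transition independently. From now on $\F_n$ is the joint history. Each run has its correct conditional law given $\F_n$.

\subsection{Error probability measure}
Fix a sufficiently large constant $t_0$, as specified in Appendix~\ref{app:track}, and let
\begin{equation}
T\triangleq\lceil t_0/\sigma\rceil,\qquad E_n\triangleq\max\{J_n,\dots,J_{n+T-1},I_{n+T}\}.
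\end{equation}
Thus $E_n=0$ implies that the state is constant on $[n,n+T]$ and that all labels are correct at time $n+T$.

To compute the bias we also need to know which wrong labels occur. About $t/\sigma$ steps after a transition from $s$ to $y$, the label will be shown to minimize
\begin{equation}
G_t^{sy}(x)\triangleq e^{-t}D(s,x)+(1-e^{-t})D(y,x).
\end{equation}
For $x\ne y$, let $L_{sy}(x)$ be the Lebesgue measure of the set of $t>0$ for which $x$ minimizes $G_t^{sy}$. It is finite because $y$ is the only minimizer for large $t$, and $L_{yy}(x)=0$. The next assumption is needed only for the exact constant. It always holds if $S\le3$.

\begin{assumption}[\textbf{No persistent ties}]\label{as:ties}
For all $s\ne y$, the map $x\mapsto(D(s,x),D(y,x))$ is injective.
\end{assumption}

\begin{lemma}[\textbf{Closed-loop tracking}]\label{lem:track}
Under Assumptions~\ref{as:net}--\ref{as:slow}, the following hold uniformly in $n$.

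(a) $\E[E_n|\F_n]\le M\eb$. In particular, $\E I_n\le MB_n$, where $B_n\triangleq\eb+\ind{n<T}$.

(b) If Assumption~\ref{as:ties} also holds, then for $m=n+T^2$, every $k$, and all $x\ne y$,
\begin{align}
\Pb(s_m=y,\ \hs_{k,m}=x\,|\,\F_n)&=\frac\ep\sigma\big[\bar Q(y|s_n)L_{s_ny}(x)+o_\ep(1)\big],\label{eq:confusion}\\
\Pb(\hs_{k,m+1}\ne\hs_{k,m}\,|\,\F_n)&=o_\ep(1)\,\eb.\label{eq:switch}
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:track}.

\section{Theoretical results}\label{sec:theory}
Assumptions~\ref{as:net}--\ref{as:slow} and the next two are in force for the rest of the paper.

\begin{assumption}[\textbf{Learning rates}]\label{as:rates}
The sequences $\alpha_n$ and $\beta_n$ are deterministic, positive, and nonincreasing, with $\alpha_0\le1$ and $\beta_0\le b_{\min}^K$.
\end{assumption}

\begin{assumption}[\textbf{Policy function}]\label{as:policy}
The function $g$ is positive, and $\nabla_\theta\log g(a|x;\theta)$ is bounded and Lipschitz in $\theta$.
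\end{assumption}
The Boltzmann policy satisfies Assumption~\ref{as:policy}. The Lipschitz conditions in~\cite{ZKS} concern the belief argument. We need one in $\theta$ because the two runs hold different actor parameters. Define
\begin{equation}
\bar r(x,a)\triangleq\frac1K\sum_kr_k(x,a_k,x),\qquad \mathrm{gap}_k(x,a)\triangleq\max_{a'\in\mathcal A}r_k(x,a',x)-r_k(x,a,x).
\end{equation}
Like Assumption~\ref{as:ties}, the following is used only where it is named.

\begin{assumption}[\textbf{Unique best actions}]\label{as:gap}
For every $k$ and $x$, exactly one action $a_k^\dagger(x)$ has zero gap. We write $a^\dagger(x)$ for the resulting joint action.
\end{assumption}

We start with stability.

\begin{lemma}[\textbf{Bounded critics}]\label{lem:bounded}
On every sample path, $\|\omega_{k,n}\|\le R_{\max}/(1-\gamma)$ and $|\delta_{k,n}|\le2R_{\max}/(1-\gamma)$. The same holds for the starred run.
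\end{lemma}

Let $\Delta\omega_n\triangleq\operatorname{col}\{\omega_{k,n}-\omega_{k,n}^\star\}_{k=1}^K$, define $\Delta\theta_n$ in the same way, and put
\begin{equation}
\Theta_n\triangleq\min\Big\{1,\max_{i\le n}\|\Delta\theta_i\|\Big\}.
\end{equation}
A bound on $\Delta\omega_n$ applies to every agent, and hence also to the network centroids.

\begin{theorem}[\textbf{Critic error bound}]\label{thm:critic}
There are constants $\Omega,c_1>0$ such that, for all $n$,
\begin{equation}\label{eq:main}
\E\|\Delta\omega_n\|\le\Omega\,(\Sigma_n+\E\Theta_n),\qquad
\Sigma_n\triangleq\sum_{i<n}\beta_iB_i\exp\Big(-c_1\sum_{j=i+1}^{n-1}\min\{\beta_j,\ep\}\Big).
\end{equation}
Moreover, $\sup_n\Sigma_n\le M(\ep+\beta_0)\log(1/\ep)$.
\end{theorem}
Lemma~\ref{lem:bounded} and Theorem~\ref{thm:critic} are proved in Appendix~\ref{app:critic}. The sum $\Sigma_n$ has the form \eqref{eq:old}, but old errors are discounted. The discount rate is capped at order $\ep$ because a corrupted entry cannot be repaired before its state is visited again. The term $\E\Theta_n$ accounts for the dependence of $\rho_n$ on the actor parameters. The next theorem, proved in Appendix~\ref{app:actor}, controls it over the whole trajectory.

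\begin{theorem}[\textbf{Actor error}]\label{thm:actor}
(a) If $\sum_n\alpha_n\le C_2$, then, with $M$ depending also on $C_2$,
\begin{equation}
\E\sup_n\Theta_n\le M(\ep+\beta_0+\alpha_0)\log(1/\ep).
\end{equation}
(b) For Boltzmann policies under Assumption~\ref{as:gap}, with no summability condition on either rate,
\begin{equation}
\E\sup_n\Theta_n\le M\big(\eb+\sqrt{\alpha_0/\ep}\,\big).
\end{equation}
\end{theorem}
Combining the two theorems gives the following statement.

\begin{corollary}[\textbf{Time-uniform bound}]\label{cor:uniform}
Let $\beta_0\le\ep$. In case (a) with $\alpha_0\le\ep$, and in case (b) with $\alpha_0\le\ep^3$,
\begin{equation}
\sup_n\E\|\Delta\omega_n\|+\E\sup_n\Theta_n\le M\ep\log(1/\ep).
\end{equation}
\end{corollary}
For instance, $\beta_n=\ep(1-\ep\eb)^n$ and $\alpha_n=\ep(1-\ep)^n$ sum to $1/\eb$ and $1$, so they are rates of the kind prescribed in~\cite{ZKS}. For them \eqref{eq:old} gives an estimate of order one as $n\to\infty$, while the corollary gives $O(\eb)$. Case (b) includes constant rates, for which \eqref{eq:old} diverges.

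We next describe where the algorithm goes in the long run. The initial rates no longer have to be small in terms of $\ep$. For $x\ne y$, let $\Gamma(y,x)\triangleq\sum_sd(s)\bar Q(y|s)L_{sy}(x)$. Under Assumption~\ref{as:gap}, define
\begin{equation}\label{eq:H}
H(x)\triangleq\frac1{(1-\gamma)d(x)}\sum_{y\ne x}\Gamma(y,x)\big[\bar r(y,a^\dagger(x))-\bar r(x,a^\dagger(x))\big].
\end{equation}

\begin{theorem}[\textbf{Optimal policy and exact bias}]\label{thm:limit}
Consider Boltzmann policies with $\sum_n\alpha_n=\infty$ and $\lim_n\alpha_n\le\ep^2$. The following hold almost surely for every $k$.

(a) In both runs, the target probability of every action with a positive gap tends to zero. Under Assumption~\ref{as:gap}, the joint target policy therefore converges to $a^\dagger$, which is the unique optimal stationary policy of the fully observed problem. In that case, for $a\ne a_k^\dagger(x)$,
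\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\Big|A\,d(x)\,\mathrm{gap}_k(x,a)\,\pi_{k,n}(a|x)\sum_{i<n}\alpha_i-1\Big|\le M\eb .
\end{equation}

(b) If $\sum_n\beta_n=\infty$ and $\sum_n\beta_n^2<\infty$, then, with or without Assumption~\ref{as:gap},
\begin{equation}
\limsup_{n\to\infty}\|\omega_{k,n}-V^\dagger\|\le M\eb,\qquad\limsup_{n\to\infty}\|\omega_{k,n}^\star-V^\dagger\|\le M\ep .
\end{equation}

(c) If the rates are as in (b) and Assumptions~\ref{as:ties} and~\ref{as:gap} hold, then
\begin{equation}
\limsup_{n\to\infty}\Big\|\omega_{k,n}-V^\dagger-\frac{\eb}{\nu}H\Big\|\le o_\ep(1)\,\eb .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:limit}. Partial observability thus leaves the limiting policy unchanged, and alters its rate of convergence only by a factor $1+O(\eb)$. The critic keeps a bias of exact order $\eb$ whenever $H\ne0$. To leading order, this bias depends neither on the graph nor on the learning rates.

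The bias can be removed by waiting $T$ steps before trusting a label. Call time $i$ \emph{certified} for agent $k$ if $\hs_{k,i}=\hs_{k,i+T}$. Let $z_{k,i}$ be the label at the latest certified time not exceeding $i$, or a fixed state if there is none. With sums over $0\le i<n-T$, and with a ratio set to zero when its denominator vanishes, agent $k$ maintains
\begin{align}
\hat r_{k,n}(x)&=\frac{\sum_i\ind{\hs_{k,i}=\hs_{k,i+T}=x}\rho_{k,i}r_{k,i}}{\sum_i\ind{\hs_{k,i}=\hs_{k,i+T}=x}\rho_{k,i}},\label{eq:rhat}\\
\hat p_{k,n}(x,y)&=\frac{\sum_i\big[\ind{z_{k,i}=x,\,z_{k,i+1}=y}+(\rho_i-1)\ind{\hs_{k,i}=x,\,\hs_{k,i+T+1}=y}\big]}{\sum_i\ind{\hs_{k,i}=x}},\quad y\ne x.\label{eq:phat}
\end{align}
All these terms are known to the agent at time $n$. The first term in \eqref{eq:phat} counts transitions under the behavioral policy, ignoring the labels that appear briefly after a transition. The second converts the count to the target policy by pairing each ratio with a label late enough to reveal the effect of the action. The \emph{delayed critic} starts from $w_{k,0}=0$ and follows
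\begin{align}
\widetilde w_{k,n}(x)&=w_{k,n}(x)+\beta_n\Big[\hat r_{k,n}(x)-(1-\gamma)w_{k,n}(x)+\gamma\sum_{y\ne x}\hat p_{k,n}(x,y)\big(w_{k,n}(y)-w_{k,n}(x)\big)\Big],\nonumber\\
w_{k,n+1}&=\sum_\ell c_{\ell k}\widetilde w_{\ell,n}.\label{eq:delayed}
\end{align}
It runs next to \eqref{eq:rho}--\eqref{eq:actor}, which are unchanged. It needs no further observations, $O(S^2+T)$ memory per agent, and one more vector of length $S$ in the existing diffusion step.

\begin{theorem}[\textbf{Delayed critic}]\label{thm:delayed}
Let the policies and rates be as in Theorem~\ref{thm:limit}(b), and let Assumption~\ref{as:gap} hold. Put $\varpi\triangleq\max_{k,s,a,s'}|r_k(s,a,s')-r_k(s,a,s)|$. Then, almost surely, for every $k$,
\begin{equation}
\limsup_{n\to\infty}\|w_{k,n}-V^\dagger\|\le M\big(\ep^2\log^2(1/\ep)+\varpi\ep\big).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:delayed}. The error is always of smaller order than $\eb$, the error probability of the optimal filter. If rewards do not depend on the next state, as in~\cite{ZS}, then $\varpi=0$ and the error is $o(\ep)$. The delayed critic then also captures the order-$\ep$ contribution of the controlled dynamics to $V^\dagger$.

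\section{Illustrative example}\label{sec:example}
We illustrate the results with an example that can be solved by hand. Take one agent, one action, $\mathcal S=\{1,2\}$, and $s_0=1$. A tick swaps the state, the reward is $\ind{s_n=2}$, and the observation equals the state with a fixed probability in $(1/2,1)$. Then $D(1,2)=D(2,1)$, so $L_{12}(1)=L_{21}(2)=\log2$ and
\begin{equation}
H(1)=-H(2)=\frac{\log2}{1-\gamma}.
\end{equation}
The critic of MARL+SL therefore overestimates the poor state, and underestimates the good one, by about $\eb\log2/(\nu(1-\gamma))$. The delayed critic has error $O(\eb^2)$. Since $\Theta_n=0$ here, the next result shows that both terms of the uniform bound in Theorem~\ref{thm:critic} are needed. It is proved in Appendix~\ref{app:lower}.

\begin{proposition}[\textbf{Matching lower bound}]\label{prop:lower}
In this example, let $\beta_0\in(0,1]$, $N=\lceil1/\ep\rceil$, and $\beta_n=\beta_0\min\{1,N/n\}$ for $n\ge1$. Then
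\begin{equation}
\sup_n\E\|\Delta\omega_n\|\ge c\min\{1,(\ep+\beta_0)\log(1/\ep)\}.
\end{equation}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
With small learning rates, MARL+SL stays within $O(\ep\log(1/\ep))$ of its fully observed counterpart at all times, and this order is exact. Its Boltzmann actors reach the optimal policy when best actions are unique, and a delayed critic removes the leading bias.

As in~\cite{ZKS}, the discount factor is fixed while $\ep\to0$, and each reward depends only on the agent's own action. In this regime optimal actions maximize the immediate reward, and our analysis of the actor relies on that fact. The constants may grow exponentially with $K$ through the importance ratios. Horizons $1/(1-\gamma)$ comparable with $1/\ep$ remain open, as does the best dependence on $\alpha_0$ in Theorem~\ref{thm:actor}(b).

\appendices
\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
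Unrolling \eqref{eq:asl1}--\eqref{eq:asl2} gives
\begin{equation}\label{eq:unroll}
\lambda_{k,n}(x,y)\triangleq\log\frac{\widetilde\mu_{k,n}(x)}{\widetilde\mu_{k,n}(y)}=\sum_{i=0}^{n-1}(1-\sigma)^i\sum_\ell[C^{i+1}]_{\ell k}\log\frac{\mathcal L_\ell(\xi_{\ell,n-i}|x)}{\mathcal L_\ell(\xi_{\ell,n-i}|y)}.
\end{equation}

\emph{Part (a).} Condition on $\F_n$ and on $J_n=\dots=J_{n+T-1}=0$. Let $x=s_n$ and $y\ne x$. The observations at times $n+1,\dots,n+T$ are then independent draws under $x$. Older ones contribute at most $L_{\max}e^{-t_0}/\sigma$ to $|\lambda_{k,n+T}(x,y)|$. For $u>0$, Chernoff's bound for this conditional probability gives
\begin{equation}
\sigma\log\Pb\big(\lambda_{k,n+T}(x,y)\le0\big)\le uL_{\max}e^{-t_0}+\sigma\sum_{i<T}\sum_\ell\Lambda_\ell^{xy}\big(u(1-\sigma)^i[C^{i+1}]_{\ell k}\big).
\end{equation}
The functions $\Lambda_\ell^{xy}$ are Lipschitz. By \eqref{eq:mix}, as $\sigma\to0$ the right side tends to
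\begin{equation}
uL_{\max}e^{-t_0}+\int_0^{t_0}\sum_\ell\Lambda_\ell^{xy}(ue^{-t}/K)\,dt .
\end{equation}
Since $\nu<\Phi$, for a suitable $u=u(x,y)$ and all large $t_0$ this limit is less than $-\nu$. We fix $t_0$ so that this holds for all pairs, and so that $y$ is the only minimizer of $G_t^{sy}$ for all $s,y$ and $t\ge t_0$. Since $e^{-\nu/\sigma}=\ep$, a union bound gives
\begin{equation}\label{eq:quiet}
\Pb(I_{n+T}=1\,|\,\F_n,\ J_n=\dots=J_{n+T-1}=0)\le KS\ep .
\end{equation}
Hence $\E[E_n|\F_n]\le\ep T+KS\ep\le M\eb$. The second claim follows from $I_{n+T}\le E_n$.

\emph{Part (b).} Condition on $\F_n$ and put $s=s_n$. Each of the following events has probability $O(\ep)$: two or more ticks in $[n,m]$, a tick at $m$, and, by \eqref{eq:quiet}, no tick in $[m-T,m]$ together with $I_m+I_{m+1}>0$. Outside these events, those in \eqref{eq:confusion} and \eqref{eq:switch} require that $[n,m]$ contain exactly one tick, at a time $m-j$ with $1\le j\le T$. Each such pattern has probability $\ep(1+o_\ep(1))$.

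Condition on one pattern and let $t=\sigma j$. By \eqref{eq:quiet}, $I_{m-j}=0$ with probability $1-O(\ep)$, so the new state $y=s_m$ has law $\bar Q(\cdot|s)+O(\ep)$. Split the sum \eqref{eq:unroll} for $\sigma\lambda_{k,m}(x,x')$ into three parts and use \eqref{eq:mix}.
\begin{itemize}
\item The lags $i\ge T^2$ contribute $o_\ep(1)$.
\item The lags $j\le i<T^2$ are independent draws under $s$. Their contribution has mean $e^{-t}[D(s,x')-D(s,x)]+o_\ep(1)$ and variance $O(\sigma)$.
\item Given $\F_{m-j}$ and $y$, the lags $i<j$ are independent draws under $y$. Their contribution has mean $(1-e^{-t})[D(y,x')-D(y,x)]+o_\ep(1)$ and variance $O(\sigma)$.
\end{itemize}
By Chebyshev's inequality,
\begin{equation}\label{eq:fluid}
\sigma\lambda_{k,m}(x,x')-\big[G_t^{sy}(x')-G_t^{sy}(x)\big]\to0\quad\text{in probability as }\ep\to0,
\end{equation}
uniformly in $j$ and in the history. The same argument applies at time $m+1$, with the same limit.

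Each difference $G_t^{sy}(x')-G_t^{sy}(x)$ is affine in $e^{-t}$. For $s\ne y$ and $x\neq x'$, Assumption~\ref{as:ties} shows that it vanishes for at most one $t$. For $s=y$, the only minimizer is $s$. Thus the minimizer is unique and locally constant outside a finite set of $t$. Outside any fixed neighborhood of that set, \eqref{eq:fluid} shows that $\hs_{k,m}$ and $\hs_{k,m+1}$ both equal the minimizer with probability $1-o_\ep(1)$. Summing over $j$, whose values of $t$ form a grid of spacing $\sigma$, and then shrinking the neighborhood gives \eqref{eq:confusion} and \eqref{eq:switch}.\qed

\section{Proofs of Lemma~\ref{lem:bounded} and Theorem~\ref{thm:critic}}\label{app:critic}
Since $\beta_n\rho_n\le1$, the entry changed in \eqref{eq:critic} becomes a convex combination of $\omega_{k,n}(\hs_{k,n})$ and $r_{k,n}+\gamma\omega_{k,n}(\hs_{k,n+1})$. Diffusion is another convex combination. Lemma~\ref{lem:bounded} follows by induction.

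For the theorem, let $N=\lceil1/\ep\rceil$ and $N_1=(2S^2+1)N$.

\emph{Step 1: following a prescribed walk.} Call $(x,y)$ an edge if $x\ne y$ and $\bar Q(y|x)>0$. At each step $s^\star$ stays in place with probability at least $1-\ep$, and crosses any given outgoing edge with probability at least $c\ep$. Take a walk of $p\le S^2$ edges starting at the current state, and cut the next $N_1$ steps into intervals of length $N$. Consider the event that the $i$th edge is crossed during interval $2i$, for each $i$, and that no other move occurs. Summing over the crossing times, its conditional probability is at least
\begin{equation}\label{eq:walk}
(Nc\ep)^p(1-\ep)^{N_1},
\end{equation}
which is bounded below by a positive constant. On this event every state of the walk is occupied for at least $N$ steps.

\emph{Step 2: the two states rarely differ.} While $s_n\ne s_n^\star$, the two states move independently. Use a shortest walk from $s_n^\star$ to $s_n$, and require also that $s$ stay in place until the walk ends. This multiplies \eqref{eq:walk} by at least $(1-\ep)^{N_1}$. So the states meet within $N_1$ steps with conditional probability at least $c$, and they remain apart for $j$ further steps with conditional probability at most $Me^{-c\ep j}$. They can separate at step $i$ only if $I_i=1$ and one of them moves, which has probability at most $2\ep\E I_i$. Decomposing according to the last separation gives
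\begin{equation}
\Pb(s_n\ne s_n^\star)\le M\ep\sum_{i<n}B_ie^{-c\ep(n-i)}\le M\eb .
\end{equation}
Thus $X_n\triangleq\max\{\ind{s_n\ne s_n^\star},I_n,I_{n+1}\}$ is $\F_{n+1}$-measurable and satisfies $\E X_n\le MB_n$.

\emph{Step 3: contraction.} Let
\begin{equation}
\Xi_n\triangleq\mathrm{Id}-\beta_n\rho_n^\star e_{s_n^\star}(e_{s_n^\star}-\gamma e_{s_{n+1}^\star})^{\mathsf T},\qquad\Pi_{i,n}\triangleq\Xi_{n-1}\cdots\Xi_i,\qquad\Pi_{n,n}\triangleq\mathrm{Id}.
\end{equation}
These matrices are nonnegative with row sums at most one. The vectors $v_j=\Pi_{i,j}\one\le\one$ therefore satisfy
\[
v_{j+1}(x)-\gamma\le\big(1-\beta_j\rho_j^\star\ind{s_j^\star=x}\big)(v_j(x)-\gamma).
\]
Since $\|\Pi_{i,j}\|=\|v_j\|$ and the rates are nonincreasing,
\begin{equation}\label{eq:block}
\|\Pi_{i,i+N_1}\|\le\gamma+(1-\gamma)\max_x\exp\Big(-\beta_{i+N_1}\sum_{j=i}^{i+N_1-1}\rho_j^\star\ind{s_j^\star=x}\Big).
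\end{equation}
Apply Step 1 to a walk through all states. With conditional probability at least $c$, each state is occupied at least $N$ times. The terms $(\rho_j^\star-1)\ind{s_j^\star=x}$ are bounded martingale differences, so their sum exceeds $N/2$ in absolute value with conditional probability $O(N_1/N^2)=O(\ep)$. Hence all the sums in \eqref{eq:block} are at least $N/2$ with conditional probability at least $c/2$. As $N_1\ep\le M$, we obtain constants $c_2,c_1>0$ with
\begin{equation}
\E\big[\|\Pi_{i,i+N_1}\|\,\big|\,\F_i\big]\le1-c_2\min\{1,\beta_{i+N_1}/\ep\}\le\exp\Big(-c_1\sum_{j=i+N_1}^{i+2N_1-1}\min\{\beta_j,\ep\}\Big).
\end{equation}
Condition successively on the complete blocks in $[i,n)$, and bound the last incomplete block by one. The exponents cover all indices in $[i,n)$ except the first $N_1$, and those add up to at most $N_1\ep\le M$. Therefore
\begin{equation}\label{eq:contract}
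\E\big[\|\Pi_{i,n}\|\,\big|\,\F_i\big]\le M\exp\Big(-c_1\sum_{j=i}^{n-1}\min\{\beta_j,\ep\}\Big).
\end{equation}

\emph{Step 4: the error recursion.} Fix $n$, suppose $\Theta_n<1$, and let $i<n$. If $X_i=0$, the runs share states, labels, actions, and rewards at step $i$, so
\begin{equation}
\widetilde\omega_{k,i}-\widetilde\omega_{k,i}^\star=\Xi_i(\omega_{k,i}-\omega_{k,i}^\star)+\beta_i(\rho_i-\rho_i^\star)\delta_{k,i}e_{s_i^\star}.
\end{equation}
In this case $|\log(\rho_i/\rho_i^\star)|\le M\|\Delta\theta_i\|$ by Assumption~\ref{as:policy}, whence $|\rho_i-\rho_i^\star|\le M\rho_i^\star\Theta_n$. If $X_i=1$, Lemma~\ref{lem:bounded} gives the same identity with the last term replaced by a vector of norm at most $M\beta_i$. Note that $\one-\Xi_i\one=(1-\gamma)\beta_i\rho_i^\star e_{s_i^\star}$. Since diffusion forms convex combinations, the vector with entries $q_i(x)=\max_k|\omega_{k,i}(x)-\omega_{k,i}^\star(x)|$ obeys, entrywise,
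\begin{equation}
q_{i+1}\le\Xi_iq_i+M\Theta_n(\one-\Xi_i\one)+M\beta_iX_i\one,\qquad q_0=0 .
\end{equation}
The middle terms telescope, because $\sum_{i<n}\Pi_{i+1,n}(\one-\Xi_i\one)=\one-\Pi_{0,n}\one\le\one$. Hence
\begin{equation}
\|\Delta\omega_n\|\le M\Theta_n+M\sum_{i<n}\beta_iX_i\|\Pi_{i+1,n}\| .
\end{equation}
By Lemma~\ref{lem:bounded}, this also holds when $\Theta_n=1$. Conditioning the $i$th term on $\F_{i+1}$ and using \eqref{eq:contract} and Step 2 proves \eqref{eq:main}.

Finally, put $\beta_i'=\min\{\beta_i,\ep\}$. Then $\beta_i\le(1+\beta_0/\ep)\beta_i'$ and $\beta_i'\le M(1-e^{-c_1\beta_i'})$. By telescoping, $\sum_{i<n}\beta_i'\exp(-c_1\sum_{j=i+1}^{n-1}\beta_j')\le M$. Thus $\Sigma_n\le\beta_0T+M\eb(1+\beta_0/\ep)\le M(\ep+\beta_0)\log(1/\ep)$.\qed

\section{Two averaging lemmas}\label{app:avg}
\begin{lemma}[\textbf{Averaging in closed loop}]\label{lem:avg}
Let $X_n$ be $\F_{n+1}$-measurable and let $\phi$ be a deterministic function on $\mathcal S$. Suppose that both are $O(1)$ and that $\E[X_n|\F_n]=\phi(s_n)+O(\ep+I_n)$. Put $\bar\phi=\sum_sd(s)\phi(s)$. Then
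\begin{equation}\label{eq:decomp}
X_n=\bar\phi+O(\eb)+U_n-U_{n+1}+W_{n+1},
\end{equation}
where $|U_n|\le M/\ep$ and the $W_{n+1}$ are martingale differences with $\E[W_{n+1}^2|\F_n]\le M/\ep$. The same holds for the starred run, with $I_n$ replaced by zero.
\end{lemma}
\begin{proof}
By irreducibility there is $\hat\phi=O(1)$ with $\hat\phi-\bar Q\hat\phi=\phi-\bar\phi$. When $I_n=0$ the actions follow $b(\cdot|s_n)$, so
\[
\ep^{-1}\E[\hat\phi(s_n)-\hat\phi(s_{n+1})|\F_n]=\phi(s_n)-\bar\phi+O(I_n).
\]
Consequently, the variable $X_n-\bar\phi-\ep^{-1}[\hat\phi(s_n)-\hat\phi(s_{n+1})]$ has conditional mean $R_n=O(\ep+I_n)$. Its conditional variance is $O(1/\ep)$, because the state moves only at ticks. Let $U_n'=\sum_{j<T}\E[R_{n+j}|\F_n]=O(T)$. Then
\[
R_n=\E[R_{n+T}|\F_n]+U_n'-U_{n+1}'+\big(U_{n+1}'-\E[U_{n+1}'|\F_n]\big).
\]
The first term is $O(\eb)$ by Lemma~\ref{lem:track}(a). The last is a martingale difference of size $O(T)$, and $T^2=O(1/\ep)$. Taking $U_n=\hat\phi(s_n)/\ep+U_n'$ completes the proof.
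\end{proof}

Call a random sequence $N_n$ \emph{null} if $\sum_n\eta_nN_n$ converges almost surely for each deterministic, positive, nonincreasing, square-summable sequence $\eta_n$. Write
\[
X_n\simeq\bar x\pm\kappa
\]
if $X_n=\bar x+R_n+N_n$, with $N_n$ null and $\limsup_n\|R_n\|\le\kappa$ almost surely. Such relations can be added and scaled. They are unaffected by a fixed delay or by an $o_n(1)$ term. We use three facts.
\begin{itemize}
\item[(F1)] If $X_n$ is bounded and $\F_{n+j}$-measurable, and $j,j'\ge0$ are fixed, then $X_n-\E[X_n|\F_{n-j'}]$ is null, being a finite sum of bounded martingale difference sequences. In particular, by Lemma~\ref{lem:track}(a), any such sequence that is $O(I_n+I_{n+1}+J_n+E_n)$ is $\simeq0\pm M\eb$.
\item[(F2)] In Lemma~\ref{lem:avg}, $X_n\simeq\bar\phi\pm M\eb$. This follows from Dirichlet's test and the $L^2$ martingale convergence theorem.
\item[(F3)] If $X_n\simeq\bar x\pm\kappa$, then $\limsup_n\|\frac1n\sum_{i<n}X_i-\bar x\|\le\kappa$ almost surely, by Kronecker's lemma.
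\end{itemize}

\begin{lemma}[\textbf{Limit of a diffusion recursion}]\label{lem:sa}
Let $\sum_n\beta_n=\infty$ and $\sum_n\beta_n^2<\infty$, and let
\begin{equation}\label{eq:sa}
y_{k,n+1}=\sum_\ell c_{\ell k}\big[y_{\ell,n}+\beta_n(f_{\ell,n}-F_{\ell,n}y_{\ell,n})\big],
\end{equation}
where the vectors $f_{k,n}$ and matrices $F_{k,n}$ are bounded on almost every path. Suppose that their averages over $k$ satisfy $\bar f_n\simeq0\pm\kappa$ and $\bar F_n\simeq F\pm c_0/2$, where $F$ is diagonal with diagonal entries at least $c_0>0$. Then $\limsup_n\max_k\|y_{k,n}\|\le2\kappa/c_0$ almost surely.
\end{lemma}
\begin{proof}
Fix a path and a small $h>0$. In this proof, constants may depend on the path but not on $h$ or $n$. Let $m_n=\max_k\|y_{k,n}\|$ and let $\bar y_n$ be the average over $k$. Let $n'$ be the first index with $\sum_{j=n}^{n'-1}\beta_j\ge h$. This sum is $h+o_n(1)$, and $n'-n\to\infty$. For $n\le j\le n'$, Gronwall's inequality, double stochasticity, and \eqref{eq:mix} give, in turn,
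\begin{align}
m_j&\le m_n+M(h+\beta_n)(1+m_n),\label{eq:between}\\
\|\bar y_j-\bar y_n\|&\le M(h+\beta_n)(1+m_n),\\
\|y_{k,j}-\bar y_j\|&\le M(\varrho^{j-n}+\beta_n)(1+m_n).
\end{align}
Average \eqref{eq:sa} over $k$, sum over the window, and insert these estimates to get
\[
y_{k,n'}=\bar y_n+\sum_{j=n}^{n'-1}\beta_j(\bar f_j-\bar F_j\bar y_n)+\big(O(h^2)+o_n(1)\big)(1+m_n).
\]
The null parts of $\bar f_j$ and $\bar F_j$ have weighted sums $o_n(1)$ over the window. Since $\|\mathrm{Id}-hF\|\le1-c_0h$,
\[
m_{n'}\le(1-c_0h/2)m_n+\kappa h+\big(Mh^2+o_n(1)\big)(1+m_n).
\]
Along the endpoints of successive windows, the limit superior of $m_n$ is therefore at most $(\kappa+Mh)/(c_0/2-Mh)$. Use \eqref{eq:between} inside the windows and let $h\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:actor}}\label{app:actor}
\emph{Part (a).} Let $X_n$ be the indicator from Step 2 of Appendix~\ref{app:critic}. The factors $\rho_n$, $\delta_{k,n}$, and $\nabla_\theta\log g$ in \eqref{eq:actor} are bounded. When $X_n=0$ and $\Theta_n<1$, they differ from their starred versions by $O(\Theta_n+\|\Delta\omega_n\|)$. So, in all cases,
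\[
\Theta_{n+1}\le\Theta_n+M\alpha_n(\Theta_n+\|\Delta\omega_n\|+X_n).
\]
By Theorem~\ref{thm:critic}, $\E\Theta_{n+1}\le(1+M\alpha_n)\E\Theta_n+M\alpha_n(\Sigma_n+B_n)$. Hence
\[
\E\Theta_n\le Me^{MC_2}\Big[C_2\sup_i\Sigma_i+C_2\eb+\alpha_0T\Big].
\]
Monotone convergence gives the claim.

\emph{Part (b), Step 1: a change of variables.} Steps 1 and 2 do not use Assumption~\ref{as:gap}. We may assume $A\ge2$. Fix $k$, $x$, and an action $a^\circ$ with $\mathrm{gap}_k(x,a^\circ)=0$. Abbreviate $\theta_n(a)=\theta_{k,n}(x,a)$ and $\pi_n(a)=\pi_{k,n}(a|x)$. The variables
\[
Y_n(a)\triangleq\frac{\ind{\hs_{k,n}=x,\ a_{k,n}=a}}{b_k(a|x)}\,\delta_{k,n}\prod_{\ell\ne k}\rho_{\ell,n}
\]
are $O(1)$, and \eqref{eq:actor} reads
\begin{equation}\label{eq:softmax}
\theta_{n+1}(a)=\theta_n(a)+\alpha_n\pi_n(a)\Big[Y_n(a)-\sum_{a'}\pi_n(a')Y_n(a')\Big].
\end{equation}
Define
\[
u_n(a)=e^{-\theta_n(a)},\qquad Z_n=\sum_a\frac1{u_n(a)},\qquad h_n=\frac{\alpha_n}{Z_n},\qquad\tau_n=\sum_{i<n}h_i .
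\]
By \eqref{eq:softmax}, $\sum_a\theta_n(a)=0$. Hence $\prod_au_n(a)=1$, $Z_n\ge1$, and $h_n\le\alpha_n$. The increments of $\theta_n$ are $O(\alpha_n)$ and $\alpha_n$ is nonincreasing, so $h_{n+1}\le(1+M\alpha_n)h_n$. Since $u_n(a)\pi_n(a)=1/Z_n$, expanding the exponential gives
\[
u_{n+1}(a)=u_n(a)-h_n\Big[Y_n(a)-\sum_{a'}\pi_n(a')Y_n(a')\Big]+O(\alpha_nh_n).
\]
The sum over $a'$ cancels in differences, and therefore
\begin{equation}\label{eq:linear}
u_n(a)-u_n(a^\circ)=\sum_{i<n}h_i\big[Y_i(a^\circ)-Y_i(a)+O(\alpha_i)\big].
\end{equation}

\emph{Step 2: averaging.} Given $\F_n$ and $J_n=0$, the next labels are independent of the actions. Also, the ratios $\rho_{\ell,n}$ are conditionally independent with mean one. On $\{I_n=0,\ s_n=x\}$, the conditional mean of $Y_n(a)$ given $\F_n$ and $J_n=0$ is thus $r_k(x,a,x)$ plus a term that does not depend on $a$. It follows that
\[
\E[Y_n(a^\circ)-Y_n(a)|\F_n]=\mathrm{gap}_k(x,a)\ind{s_n=x}+O(\ep+I_n).
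\]
Lemma~\ref{lem:avg} applies with $\bar\phi=v_a\triangleq d(x)\,\mathrm{gap}_k(x,a)$. Summation by parts gives
\[
\Big|\sum_{i<n}h_i(U_i-U_{i+1})\Big|\le\frac M\ep\Big(h_0+\sum_{i<n-1}(h_{i+1}-h_i)_+\Big)\le\frac M\ep\Big(\alpha_0+\sum_{i<n}\alpha_ih_i\Big).
\]
Substituting \eqref{eq:decomp} into \eqref{eq:linear}, we obtain
\begin{equation}\label{eq:dev}
|u_n(a)-u_n(a^\circ)-v_a\tau_n|\le M\eb\,\tau_n+\frac M\ep\Big(\alpha_0+\sum_{i<n}\alpha_ih_i\Big)+\Big|\sum_{i<n}h_iW_{i+1}\Big| .
\end{equation}
Both $h_i$ and $\tau_{i+1}$ are $\F_i$-measurable, so $\mathcal M_n=\sum_{i<n}h_iW_{i+1}/(1+\tau_{i+1})$ is a martingale. Moreover,
\[
\sum_i\frac{h_i^2}{(1+\tau_{i+1})^2}\le\alpha_0\int_0^\infty\frac{d\tau}{(1+\tau)^2}=\alpha_0 .
\]
Thus $\mathcal M_n$ converges almost surely, and Doob's inequality gives $\E\sup_n|\mathcal M_n|\le M\sqrt{\alpha_0/\ep}$. By summation by parts, the last term of \eqref{eq:dev} is at most $2(1+\tau_n)\sup_j|\mathcal M_j|$.

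All of this holds for the starred run with the same $v_a$. Let $\zeta$ be $\alpha_0$ plus the supremum of $|u_n(a)-u_n(a^\circ)-v_a\tau_n|/(1+\tau_n)$ over $n,k,x,a$ and both runs. Since $\Theta_n\le1$, in proving (b) we may assume $\alpha_0\le\ep$, and then
\begin{equation}\label{eq:zeta}
\E\zeta\le M\big(\eb+\sqrt{\alpha_0/\ep}\,\big).
\end{equation}

\emph{Step 3: both runs follow one curve.} Under Assumption~\ref{as:gap}, $v_a>0$ for $a\ne a^\circ$. For $\tau\ge0$, let $\bar u(\tau)$ be the unique positive vector with
\[
\prod_a\bar u_a(\tau)=1,\qquad\bar u_a(\tau)-\bar u_{a^\circ}(\tau)=v_a\tau .
\]
We have $\bar u_{a^\circ}\le1$ always, and $\bar u_{a^\circ}\ge c$ for $\tau\le1$. Hence $c(1+\tau)\le\bar u_a(\tau)\le M(1+\tau)$ for $a\ne a^\circ$, and $\bar Z(\tau)\triangleq\sum_a1/\bar u_a(\tau)$ satisfies
\begin{equation}\label{eq:Zbar}
c(1+\tau)^{A-1}\le\bar Z(\tau)\le M(1+\tau)^{A-1}.
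\end{equation}
We claim that there is a constant $\zeta_0>0$ such that, for $\zeta'\le\zeta_0$ and any positive vector $u$ with product one,
\begin{equation}\label{eq:compare}
\max_a|u_a-u_{a^\circ}-v_a\tau|\le\zeta'(1+\tau)\quad\Longrightarrow\quad\max_a\Big|\log\frac{u_a}{\bar u_a(\tau)}\Big|\le M\zeta' .
\end{equation}
Indeed, for $a\ne a^\circ$ the hypothesis gives
\begin{equation}\label{eq:diff}
|(u_a-\bar u_a)-(u_{a^\circ}-\bar u_{a^\circ})|\le M\zeta'\bar u_a .
\end{equation}
If $u_{a^\circ}\ge\bar u_{a^\circ}$, then $u_a\ge(1-M\zeta')\bar u_a$, and the product constraint forces $u_{a^\circ}\le(1-M\zeta')^{1-A}\bar u_{a^\circ}$. In the opposite case it forces $u_{a^\circ}\ge(1+M\zeta')^{1-A}\bar u_{a^\circ}$. This proves \eqref{eq:compare} for $a^\circ$. For the other actions, use \eqref{eq:diff} and $\bar u_{a^\circ}\le\bar u_a$.

Applying \eqref{eq:compare} to $u=\bar u(\tau')$ with $\tau'$ near $\tau$ shows that $\log\bar u_a$, and hence $\log\bar Z$, are Lipschitz functions of $\log(1+\tau)$.

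\emph{Step 4: the two clocks agree.} Suppose $\zeta\le\zeta_0$. By \eqref{eq:compare}, in both runs,
\begin{equation}\label{eq:curve}
\theta_n(a)=-\log\bar u_a(\tau_n)+O(\zeta)\qquad\text{for all }n .
\end{equation}
Since $h_i\le\alpha_0\le\zeta$, we have $Z_i=e^{O(\zeta)}\bar Z(\tau)$ for $\tau\in[\tau_i,\tau_{i+1}]$. With $\Psi(\tau)=\int_0^\tau\bar Z$, this yields
\[
\sum_{i<n}\alpha_i=\sum_{i<n}h_iZ_i=e^{O(\zeta)}\Psi(\tau_n).
\]
The left side is the same in both runs, so $\Psi(\tau_n)=e^{O(\zeta)}\Psi(\tau_n^\star)$. By \eqref{eq:Zbar}, $\tau\Psi'(\tau)/\Psi(\tau)\ge c$ for all $\tau>0$. Hence $|\log\tau_n-\log\tau_n^\star|\le M\zeta$ for $n\ge1$, and the same bound holds for $\log(1+\tau)$. Now \eqref{eq:curve} gives $\sup_n\|\Delta\theta_n\|\le M\zeta$. If $\zeta>\zeta_0$, then trivially $\sup_n\Theta_n\le\zeta/\zeta_0$. The result follows from \eqref{eq:zeta}.\qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
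By \eqref{eq:P}, the Bellman equation has the form $V^\dagger(x)=\max_a\{\bar r(x,a)+\gamma V^\dagger(x)+O(\ep)\}$. Hence
\begin{equation}\label{eq:bellman}
(1-\gamma)V^\dagger(x)=\max_a\bar r(x,a)+O(\ep).
\end{equation}
Under Assumption~\ref{as:gap}, $a^\dagger(x)$ maximizes $\bar r(x,\cdot)$ with a fixed positive margin. For small $\ep$ it is therefore the only maximizer in the Bellman equation.

\emph{Part (a).} We use Steps 1 and 2 of Appendix~\ref{app:actor}. First, $\tau_n\to\infty$ on every path. Otherwise the differences in \eqref{eq:linear} would be bounded. Since the $u_n(a)$ have product one, they would then be bounded above and away from zero. So $Z_n$ would be bounded, and $\sum_n\alpha_n=\infty$ would give $\tau_n\to\infty$ after all.

Since $\mathcal M_n$ converges, Kronecker's lemma shows that the last term of \eqref{eq:dev} is $o_n(1)\tau_n$. Also, $\tau_n^{-1}\sum_{i<n}\alpha_ih_i\to\lim_n\alpha_n\le\ep^2$. Thus
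\begin{equation}
u_n(a)-u_n(a^\circ)=\big(v_a+O(\eb)+o_n(1)\big)\tau_n .
\end{equation}
If $a$ has a positive gap, then $u_n(a)\to\infty$ for small $\ep$, and $\pi_n(a)=1/(u_n(a)Z_n)\to0$.

Under Assumption~\ref{as:gap}, the product constraint gives $u_n(a^\circ)\to0$. Let $v=\prod_{a\ne a^\circ}v_a$. Up to factors $1+O(\eb)+o_n(1)$, we then have, for $a\ne a^\circ$,
\[
u_n(a)=v_a\tau_n,\qquad Z_n=\frac1{u_n(a^\circ)}=v\tau_n^{A-1},\qquad\sum_{i<n}\alpha_i=\sum_{i<n}h_iZ_i=\frac{v\tau_n^A}A .
\]
The last relation uses $h_i\le1$ and $\tau_n\to\infty$. Together these give \eqref{eq:rate}. The starred run is treated identically.

\emph{Part (b).} The vectors $y_{k,n}=\omega_{k,n}-V^\dagger$ satisfy \eqref{eq:sa} with
\[
F_{k,n}=\rho_ne_{\hs_{k,n}}(e_{\hs_{k,n}}-\gamma e_{\hs_{k,n+1}})^{\mathsf T},\qquad f_{k,n}=\rho_nr_{k,n}e_{\hs_{k,n}}-F_{k,n}V^\dagger .
\]
Up to terms that are $O(I_n+I_{n+1}+J_n)$,
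\begin{equation}\label{eq:fF}
\bar F_n=(1-\gamma)\rho_ne_{s_n}e_{s_n}^{\mathsf T},\qquad\bar f_n=(1-I_n)\rho_n\big[\bar r(s_n,a_n)-(1-\gamma)V^\dagger(s_n)\big]e_{s_n}.
\end{equation}
By (F1) and (F2), $\bar F_n\simeq F\pm M\eb$ with $F=(1-\gamma)\operatorname{diag}(d)$. By part (a) and \eqref{eq:bellman}, the second expression in \eqref{eq:fF} has conditional mean $O(\ep)+o_n(1)$ given $\F_n$. So $\bar f_n\simeq0\pm M\eb$ by (F1). In the starred run the neglected terms occur only when $s^\star$ moves, so $\bar f_n^\star\simeq0\pm M\ep$. Lemma~\ref{lem:sa} gives both claims.

\emph{Part (c).} Fix $x$. We have
\[
f_{k,n}(x)=\ind{\hs_{k,n}=x}\rho_n\big[r_k(s_n,a_{k,n},s_n)-(1-\gamma)V^\dagger(x)\big]+O\big(J_n+\ind{\hs_{k,n+1}\ne\hs_{k,n}}\big).
\]
By \eqref{eq:switch} and (F1), the remainder is $\simeq0\pm o_\ep(1)\eb$. Put $\varphi_k(y)=r_k(y,a_k^\dagger(x),y)-\bar r(x,a^\dagger(x))$. By part (a) and \eqref{eq:bellman}, the first term has conditional mean $\ind{\hs_{k,n}=x}\varphi_k(s_n)+O(\ep)+o_n(1)$. Now write
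\begin{align}
\ind{\hs_{k,n}=x}\varphi_k(s_n)={}&\varphi_k(x)\ind{s_n=x}-\varphi_k(x)\sum_{x'\ne x}\ind{s_n=x,\hs_{k,n}=x'}\nonumber\\
&+\sum_{y\ne x}\varphi_k(y)\ind{s_n=y,\hs_{k,n}=x}.\label{eq:three}
\end{align}
By \eqref{eq:confusion}, (F1), and (F2), for any distinct $y$ and $x'$,
\[
\ind{s_n=y,\hs_{k,n}=x'}\simeq\frac\ep\sigma\Gamma(y,x')\pm o_\ep(1)\eb,
\]
and the leading term does not depend on $k$. Average \eqref{eq:three} over $k$ and use $\sum_k\varphi_k(x)=0$. The first term vanishes identically and the second vanishes to leading order. The third, by \eqref{eq:H}, gives
\[
\bar f_n\simeq\frac\ep\sigma FH\pm o_\ep(1)\eb .
\]
The vectors $\omega_{k,n}-V^\dagger-(\ep/\sigma)H$ satisfy \eqref{eq:sa} with $f_{k,n}$ replaced by $f_{k,n}-(\ep/\sigma)F_{k,n}H$. The average of these terms is $\simeq0\pm o_\ep(1)\eb$, and Lemma~\ref{lem:sa} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:delayed}}\label{app:delayed}
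Fix $k$ and drop it from $\hs$ and $z$. A certified time $i$ is \emph{true} if $\hs_i=s_i$ and \emph{false} otherwise. If $E_i=0$, then $\hs_{i+T}=s_i$. A false time therefore has $I_iE_i=1$. Two applications of Lemma~\ref{lem:track}(a) give, for $i\ge T$,
\begin{equation}\label{eq:false}
\E[I_iE_i|\F_{i-T}]\le M\eb^2 .
\end{equation}

\emph{Step 1: rewards.} The summand $\chi_i$ in the denominator of \eqref{eq:rhat} equals $\ind{s_i=x}\rho_{k,i}+O(I_i+E_i)$. By (F1) and (F2), $\chi_i\simeq d(x)\pm M\eb$. Next,
\[
\chi_i\,\big|r_{k,i}-r_k(x,a_k^\dagger(x),x)\big|\le M(I_iE_i+\varpi J_i)+o_i(1).
\]
The three terms cover a false time, a tick, and an action other than $a_k^\dagger(x)$, whose ratio tends to zero by Theorem~\ref{thm:limit}(a). By \eqref{eq:false}, (F1), and (F3),
\begin{equation}\label{eq:rlimit}
\limsup_n\big|\hat r_{k,n}(x)-r_k(x,a_k^\dagger(x),x)\big|\le M(\eb^2+\varpi\ep).
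\end{equation}

\emph{Step 2: counting transitions.} A \emph{sojourn} is a maximal interval on which the state is constant. It is \emph{missed} if it contains no true time, and \emph{clean} if it is not missed and contains no false time. Suppose a sojourn starts at $j\ge1$, so that $J_{j-1}=1$. If $E_j=E_{j+T}=0$, then $j+T$ is a true time in that sojourn. A missed sojourn thus requires $J_{j-1}(E_j+E_{j+T})\ge1$, and
\begin{equation}\label{eq:missed}
\E[J_{j-1}(E_j+E_{j+T})|\F_{j-1}]\le M\ep\eb .
\end{equation}

Assign each change of $s$ or $z$ between times $i$ and $i+1\le n$ to the sojourn containing $i+1$. If a sojourn lies within $[0,n]$, and both it and its predecessor are clean, then it receives exactly one change of $s$ and one of $z$, between the same two states. Any sojourn with $f$ false times in $[0,n]$ receives at most one change of $s$ and at most $2f+1$ changes of $z$. Indeed, $z$ can change only at a false time, at the first certified time of the sojourn, or at the first certified time after a false one. Hence, for $x\ne y$, the numbers of transitions from $x$ to $y$ made by $z$ and by $s$ up to time $n$ differ by at most
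\[
M\big(1+\#\{\text{false times in }[0,n]\}+\#\{\text{missed sojourns starting in }[1,n]\}\big).
\]
By \eqref{eq:false}, \eqref{eq:missed}, (F1), and (F3), this is at most $(M\eb^2+o_n(1))n$. The indicator $\ind{s_i=x,s_{i+1}=y}$ has conditional mean $\ep[\ind{s_i=x}\bar Q(y|x)+O(I_i)]$. By (F1)--(F3), we conclude that
\begin{equation}\label{eq:count}
\frac1n\sum_{i<n}\ind{z_i=x,z_{i+1}=y}=\ep\,d(x)\bar Q(y|x)+O(\eb^2)+o_n(1).
\end{equation}

\emph{Step 3: passing to the target policy.} Let $X_i=(\rho_i-1)\ind{\hs_i=x,\hs_{i+T+1}=y}$. The behavioral policies are fixed, so the learned parameters do not affect states or labels. Given $\F_i$ and $J_i=0$, all later labels are therefore independent of $a_i$, and $X_i$ has conditional mean zero. Given $\F_i$ and $J_i=1$, we have $\hs_{i+T+1}=s_{i+1}$ unless $E_{i+1}=1$, which has probability $O(\eb)$. Hence
\[
\E[X_i|\F_i]=\ep\,\ind{s_i=x}\Big[\sum_aQ(y|x,a)\prod_\ell\pi_{\ell,i}(a_\ell|x)-\bar Q(y|x)\Big]+\ep\,O(I_i+\eb).
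\]
By Theorem~\ref{thm:limit}(a), (F1), and (F2),
\[
X_i\simeq\ep\,d(x)\big[Q(y|x,a^\dagger(x))-\bar Q(y|x)\big]\pm M\ep\eb .
\]
Also, $\ind{\hs_i=x}\simeq d(x)\pm M\eb$. Combining these relations with (F3) and \eqref{eq:count} gives
\begin{equation}\label{eq:plimit}
\limsup_n\big|\hat p_{k,n}(x,y)-\mathcal P(y|x,a^\dagger(x))\big|\le M\eb^2 .
\end{equation}

\emph{Step 4: conclusion.} Since $a^\dagger$ is optimal, the Bellman equation gives
\[
\bar r(x,a^\dagger(x))-(1-\gamma)V^\dagger(x)+\gamma\sum_{y\ne x}\mathcal P(y|x,a^\dagger(x))\big(V^\dagger(y)-V^\dagger(x)\big)=O(\varpi\ep).
\]
The vectors $w_{k,n}-V^\dagger$ satisfy \eqref{eq:sa}, where $f_{k,n}$ is the bracket in \eqref{eq:delayed} evaluated at $V^\dagger$. By \eqref{eq:rlimit} and \eqref{eq:plimit}, the coefficients are bounded on almost every path, and
\[
\limsup_n\|\bar f_n\|\le M(\eb^2+\varpi\ep),\qquad\limsup_n\|\bar F_n-(1-\gamma)\mathrm{Id}\|\le M\ep .
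\]
Lemma~\ref{lem:sa} now gives the theorem.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
With one action the actor plays no role, so Theorem~\ref{thm:limit}(b)--(c) applies. Since $H\ne0$, it gives $\liminf_n\|\Delta\omega_n\|\ge c\eb$ almost surely. By Fatou's lemma, $\sup_n\E\|\Delta\omega_n\|\ge c\eb$.

Next, with probability at least $c$ there is exactly one tick in $[0,N)$, at a time $i\in[N/3,2N/3]$. Condition on such a pattern. By \eqref{eq:fluid}, $\hs_{1,i+j}=1$ with probability $1-o_\ep(1)$, uniformly over $1\le j\le(\log2)/(2\sigma)$. By Markov's inequality, at least half of these labels equal $1$ with probability $1-o_\ep(1)$.

All critic entries are nonnegative, and the reward equals one at times $i+1,\dots,N-1$. Each update of the first entry during this period thus satisfies $1-\omega_{1,n+1}(1)\le(1-\beta_0)(1-\omega_{1,n}(1))$. On the event just described,
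\[
\omega_{1,N}(1)\ge1-(1-\beta_0)^{c/\sigma}\ge c\min\{1,\beta_0\log(1/\ep)\}.
\]
The two state paths agree on $[0,N]$ except with probability at most $2\ep\sum_{n<N}\E I_n=O(\eb)$. When they agree and there is a single tick, every starred update of the first entry before time $N$ has zero temporal difference, so $\omega_{1,N}^\star(1)=0$. Hence $\E\|\Delta\omega_N\|\ge c\min\{1,\beta_0\log(1/\ep)\}$. The two lower bounds together prove the proposition.\qed

\end{document}
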